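# Safe Multi-view Clustering from Bounded Differences: A Short Proof of the Expected Safeness Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Adding a view can make a multi-view clustering model worse. Tang and Liu proposed a framework that guards against this. Their main theorem says that its advantage in empirical risk carries over to expected risk, up to an error of order $n^{-1/2}$, and their argument goes through U-processes and Rademacher complexity. We prove the theorem by a single application of the bounded differences inequality to the advantage itself. The criterion and the assumption are unchanged, one of the two error terms disappears, and the other has an explicit constant. We also settle two points of interpretation. The theorem becomes false if "expected risk" means the risk of the trained parameters on fresh data, rather than the expectation of the empirical risk. It also becomes false if the bounded pair functions may depend on the whole sample. In both cases the same short argument proves a corrected statement.

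## 1. Introduction

Multi-view datasets often grow one view at a time, and a new view may carry more noise than information. Deep Safe Multi-view Clustering (DSMVC) [1] handles this by learning a convex combination of three feature extractors, which read the new view, the old views, and all views. The two baselines, which use only the new view or only the old ones, are special cases of this model. Its optimal empirical risk is therefore lower than theirs by some margin $\epsilon\ge0$. The main result of that paper [1, Theorem 2] states that, with high probability, the expected risks are separated by almost the same margin.

However, the known route to this result is indirect. As described in [1, Section 3.5], it derives a generalization bound for the hypothesis family. The criterion sums over dependent pairs, so it is first rewritten, by averaging over permutations, as a sum of independent terms to which Rademacher complexity applies.

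In this paper, we observe that the theorem is a tail bound for the single random variable $\epsilon$. Replacing one instance moves $\epsilon$ by $O(1/n)$, and the mean of $\epsilon$ is at most the gap between the expected risks. These two facts suffice. The proof (Appendix A) needs no generalization bound, permutations, symmetrization, Rademacher variables or union bound, and it uses no result of [1]. The remaining results describe the scope of the theorem and are not needed for its proof.

## 2. Related Work

Two lines of work are closest to ours.

**Safeness and Pairwise Clustering Risks.** The theorem studied here is due to Tang and Liu [1], who give a similar guarantee for incomplete views in [2]. The divergence-based loss comes from Kampffmeyer *et al.* [3]. Clémençon [4] bounds pairwise clustering risks through U-processes, under complexity assumptions on the candidate partitions. We know of no proof of [1, Theorem 2] other than the original, and our comparison with it rests on the description in the main text of [1].

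**Concentration of Optimal Values.** Our tools are classical. The bounded differences inequality is due to McDiarmid [5], and applying it to a supremum or infimum is standard [6]. Exchanging a minimum with an expectation is the familiar bias argument of stochastic programming [7]. Wu and Yang [8] compare minimal empirical and population risks, and note that one direction is dimension-free while the other calls for complexity control. The same asymmetry appears in Section 3.5. Our first counterexample adapts the textbook memorizing predictor [9]. Our contribution is to apply these tools directly to the safeness margin.

## 3. The Proposed Proof

We first fix the notation and the risks. We then state the main theorem, followed by its versions for sample-dependent normalization and for unseen data. All proofs are in the appendix.

### 3.1. Notations

The sample $\mathbf x_1,\dots,\mathbf x_n$ is drawn i.i.d. from a distribution $\mu$ on $\mathcal X$, with $n\ge2$. Each instance has $p$ views, and there are $K\ge2$ clusters. The index $<p$ abbreviates $\{1,\dots,p-1\}$. A model $g$ applies a cluster assignment module to the feature

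$$
\lambda_1\mathcal F_p(\mathbf x^p)+\lambda_2\mathcal F_{<p}(\mathbf x^{<p})+\lambda_3\mathcal F_{\{1,\dots,p\}}(\mathbf x),\qquad \lambda_j\ge0,\quad \lambda_1+\lambda_2+\lambda_3=1 .
$$

Let $\mathcal G$ be the family of all models. Let $\mathcal G^p$ and $\mathcal G^{<p}$ be the subfamilies with $\lambda_1=1$ and $\lambda_2=1$, respectively. The empirical risk of $g$ is $\hat{\mathcal L}_n(g)$. As is implicit in [1], all quantities whose expectations are taken are assumed measurable.

### 3.2. Definitions

**Definition 1 (Risks and Margin).** *The empirical risks of the safe model and of the two baselines are*

$$
\hat{\mathcal L}_n^*=\inf_{g\in\mathcal G}\hat{\mathcal L}_n(g),\qquad
\hat{\mathcal L}_n^p=\inf_{g\in\mathcal G^p}\hat{\mathcal L}_n(g),\qquad
\hat{\mathcal L}_n^{<p}=\inf_{g\in\mathcal G^{<p}}\hat{\mathcal L}_n(g).
$$

*Their expectations are the expected risks $\mathcal L$, $\mathcal L^p$ and $\mathcal L^{<p}$. The margin is*

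$$
\epsilon=\min\{\hat{\mathcal L}_n^{<p},\hat{\mathcal L}_n^p\}-\hat{\mathcal L}_n^* .
$$

This follows [1, Section 3.1], where each expected risk is defined as the expectation of the corresponding empirical risk. The discussion of unseen samples in [1] suggests a second meaning, which we treat in Sections 3.5 and 4.

**Definition 2 (Stability).** *A function of the sample is $c$-stable if replacing any one instance changes it by at most $c/n$.*

### 3.3. General Framework

The criterion of [1, Eq. (7)] is

$$
\hat{\mathcal L}_n(g)=\frac1{n^2\binom K2}\sum_{l<s}\sum_{i,j}g_{l,s}(\mathbf x_i,\mathbf x_j)+\frac1{n(n-1)}\sum_{l=1}^K\sum_{i\ne j}g_l(\mathbf x_i,\mathbf x_j).\tag{1}
$$

Here $g_{l,s}=S\,H_{l,s}$ and $g_l=H_l$, where the similarity $S$ and the partition functions $H_{l,s},H_l$ are functions on $\mathcal X^2$ determined by the model. We make the same assumption as [1].

**Assumption 1.** *For every model, all $g_{l,s}$ and $g_l$ take values in $[0,M]$.*

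**Theorem 1.** *For criterion (1) under Assumption 1, we have $\epsilon\ge0$. Moreover, for every $0<\delta<1$, with probability at least $1-\delta$,*

$$
\mathcal L+\epsilon\le\min\{\mathcal L^{<p},\mathcal L^p\}+\delta_n,\qquad \delta_n=4(K+1)M\sqrt{\frac{\log(1/\delta)}{2n}}.\tag{2}
$$

The first claim is [1, Theorem 1]. The second implies [1, Theorem 2], whose error term is $c_1/\sqrt n+c_2\sqrt{\log(2/\delta)/(2n)}$, with

$$
c_1=0,\qquad c_2=4(K+1)M .
$$

**Remark 1.** The proof of (2) works for any three nonempty families fixed before sampling, nested or not. In particular, one-element families cover models whose parameters are fixed independently of the sample.

### 3.4. Divergence-based Loss

In DSMVC, a model maps $\mathbf x_i$ to a hidden feature $\mathbf h_i$ and a probability vector $\mathbf y_i$, which is the $i$-th row of $\mathbf Y$. For a fixed width $\sigma$, put

$$
\mathbf K_{ij}=e^{-\|\mathbf h_i-\mathbf h_j\|^2/(2\sigma^2)},\qquad \mathbf D_{il}=e^{-\|\mathbf y_i-\mathbf e_l\|^2},
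$$

with the signs of the exponents as in [3]. The loss of [1, Eq. (6)] is

$$
\hat{\mathcal L}_n(g)=d(\mathbf Y)+\frac1{\binom n2}\sum_{i<j}\langle\mathbf y_i,\mathbf y_j\rangle+d(\mathbf D),\tag{3}
$$

where

$$
d(\mathbf A)=\frac1{\binom K2}\sum_{l<s}\frac{\mathbf A_{:,l}^\top\mathbf K\mathbf A_{:,s}}{\sqrt{\mathbf A_{:,l}^\top\mathbf K\mathbf A_{:,l}\;\mathbf A_{:,s}^\top\mathbf K\mathbf A_{:,s}}}.
$$

In [1, Remark 1], this loss is regarded as an instance of (1). It takes that form once the denominators are absorbed into $g_{l,s}$. All entries of $\mathbf K,\mathbf Y,\mathbf D$ lie in $[0,1]$, so the following condition bounds the resulting summands by $M$.

**Assumption 2.** *For every model and sample, each denominator under the sums in $d(\mathbf Y)$ and $d(\mathbf D)$ is at least $2n^2/M$.*

This holds for some $M$ whenever the hidden features and softmax logits are uniformly bounded. The absorbed denominators depend on the whole sample, which the functions in (1) do not. We therefore treat (3) directly.

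**Theorem 2.** *For loss (3) under Assumption 2, the conclusions of Theorem 1 hold with the same constants.*

### 3.5. Analysis on Unseen Data

For a fixed model $g$, let $R(g)=\mathbb E\hat{\mathcal L}_n(g)$ be its risk on a fresh sample. For criterion (1), this differs from the pairwise population risk of [1, Eq. (8)] by at most $M/n$, because of the diagonal terms.

The right side of (2) transfers to unseen data at no cost. Indeed, $\hat{\mathcal L}_n^p\le\hat{\mathcal L}_n(g)$ gives $\mathcal L^p\le R(g)$ for all $g\in\mathcal G^p$, and likewise for $\mathcal G^{<p}$. To transfer the left side, we account for overfitting through

$$
W_n=\mathbb E\sup_{g,g'\in\mathcal G}\big[R(g)-\hat{\mathcal L}_n(g)+\hat{\mathcal L}_n(g')-R(g')\big].
$$

**Theorem 3.** *In the setting of Theorem 1 or Theorem 2, with probability at least $1-\delta$, all $g,g_1,g_2\in\mathcal G$ satisfy*

$$
R(g)+\Big[\min_{b=1,2}\hat{\mathcal L}_n(g_b)-\hat{\mathcal L}_n(g)\Big]\le\min_{b=1,2}R(g_b)+W_n+\delta_n .
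$$

This is the standard uniform form of the argument, and it covers the outputs of any training procedure. For the three empirical minimizers, the bracket equals $\epsilon$. Since $W_n\le2\,\mathbb E\sup_g|R(g)-\hat{\mathcal L}_n(g)|$, any $O(n^{-1/2})$ bound on this uniform deviation gives the same rate on unseen data.

## 4. Counterexamples

We now show that the corrections in Sections 3.4 and 3.5 cannot be omitted.

**Risk on Unseen Data.** Boundedness alone does not prevent memorization.

**Proposition 1.** *There are a distribution, a family of safe models and a constant $\kappa>0$, all independent of $n$, with the following properties. Criterion (1) satisfies Assumption 1, and loss (3) satisfies Assumption 2, with $K=2$ and an absolute constant $M$. For either criterion and every even $n$, almost surely,*

$$
R(g)+\epsilon\ge\min\{R(g_1),R(g_2)\}+\kappa\qquad\text{for all }g\in\mathcal G,\ g_1\in\mathcal G^p,\ g_2\in\mathcal G^{<p}.
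$$

Thus [1, Theorem 2] is false if its expected risks are read as fresh-sample risks of the trained parameters. Under that reading, Assumption 1 gives no error term that tends to zero.

**Sample-dependent Summands.** One might hope to replace Assumption 2 by its consequence that the summands are bounded.

**Proposition 2.** *For every $n\ge2$, there is an instance of loss (3) with $K=2$ whose summands in the form (1) lie in $[0,4+2e^4]$ for all models and samples, but for which*

$$
\mathcal L+\epsilon\ge\min\{\mathcal L^{<p},\mathcal L^p\}+\tfrac14
$$

*with probability greater than $1/8$.*

Thus Assumption 1 must be taken as written, as a condition on functions of two instances.

## 5. Conclusion

The expected safeness theorem of Tang and Liu follows from one bounded differences estimate for the margin, with $c_1=0$ and $c_2=4(K+1)M$. The same argument handles the normalized divergence loss when its denominators are bounded below. The constants are independent of the size of the model family because the theorem concerns expectations of optimal empirical risks. A guarantee for trained parameters on unseen data needs further control of overfitting, and bounding $W_n$ for specific networks is left to future work.

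## Appendix

### A. Proof of Theorem 1

We use one classical fact.

**McDiarmid's inequality [5].** *If $f$ is a $c$-stable function of $n$ independent variables, then $f\le\mathbb Ef+c\sqrt{\log(1/\delta)/(2n)}$ with probability at least $1-\delta$.*

*Proof of Theorem 1.* Since $\mathcal G$ contains $\mathcal G^p$ and $\mathcal G^{<p}$, we have $\epsilon\ge0$.

A given index occurs in $2n-1$ ordered pairs $(i,j)$, of which $2(n-1)$ have $i\ne j$. Replacing one instance therefore changes every $\hat{\mathcal L}_n(g)$ by at most

$$
\frac{(2n-1)M}{n^2}+\frac{2(n-1)KM}{n(n-1)}\le\frac\beta n,\qquad\beta:=2(K+1)M.\tag{4}
$$

If every member of a family of numbers moves by at most $\beta/n$, so does its infimum. The margin $\epsilon$ is a difference of two such infima, over $\mathcal G^{<p}\cup\mathcal G^p$ and over $\mathcal G$, so it is $2\beta$-stable. McDiarmid's inequality gives, with probability at least $1-\delta$,

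$$
\epsilon\le\mathbb E\epsilon+\delta_n\le\min\{\mathcal L^{<p},\mathcal L^p\}-\mathcal L+\delta_n .
$$

The last step uses $\mathbb E\min\{U,V\}\le\min\{\mathbb EU,\mathbb EV\}$. This is (2). ∎

For completeness, here is the usual proof of McDiarmid's inequality. Put $\Delta_k=\mathbb E[f\mid\mathbf x_1,\dots,\mathbf x_k]-\mathbb E[f\mid\mathbf x_1,\dots,\mathbf x_{k-1}]$. Given the first $k-1$ variables, $\Delta_k$ has mean zero and, by independence and stability, lies in an interval of length $c/n$. The second derivative of its conditional log moment generating function is a variance on that interval, hence at most $c^2/(4n^2)$. So $\mathbb E[e^{t\Delta_k}\mid\mathbf x_1,\dots,\mathbf x_{k-1}]\le e^{t^2c^2/(8n^2)}$, and iterating gives $\mathbb Ee^{t(f-\mathbb Ef)}\le e^{t^2c^2/(8n)}$. Markov's inequality with $t=4nu/c^2$ yields $\mathbb P(f-\mathbb Ef>u)\le e^{-2nu^2/c^2}$.

### B. Proofs of Theorems 2 and 3

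*Proof of Theorem 2.* Appendix A uses the criterion only through (4), so it suffices to show that (3) is $\beta$-stable.

Write $\mathbf K_{ij}=\langle\phi(\mathbf h_i),\phi(\mathbf h_j)\rangle$, where $\phi$ is the unit-norm feature map of the Gaussian kernel. For $\mathbf A\in\{\mathbf Y,\mathbf D\}$, put

$$
m_l=\frac1n\sum_i\mathbf A_{il}\,\phi(\mathbf h_i).\tag{5}
$$

Then $d(\mathbf A)$ is the average over $l<s$ of the cosine between $m_l$ and $m_s$. We have $\|m_s\|\le1$ and, by assumption, $\|m_l\|\|m_s\|\ge2/M$ for $l\ne s$. Hence $\|m_l\|\ge2/M$ and $M\ge2$.

On the set $\|m\|\ge2/M$, the map $m\mapsto m/\|m\|$ is $M/2$ times the projection onto the ball of radius $2/M$, so it is $(M/2)$-Lipschitz. Replacing one instance moves $m_l$ by at most $2/n$. It therefore moves $m_l/\|m_l\|$ by at most $M/n$, and each cosine by at most $2M/n$. The middle term of (3) moves by at most $2/n$. The total change is at most $(4M+2)/n\le5M/n\le\beta/n$. ∎

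*Proof of Theorem 3.* For fixed $g,g'$, the bracket in the definition of $W_n$ is $2\beta$-stable, and so its supremum is too. By McDiarmid's inequality, the supremum is at most $W_n+\delta_n$ with probability at least $1-\delta$. On this event, take $g'$ to be whichever of $g_1,g_2$ has the smaller $R$, and use $\min_b\hat{\mathcal L}_n(g_b)\le\hat{\mathcal L}_n(g')$. ∎

### C. Proofs of Propositions 1 and 2

In both examples, $p=K=2$, $\sigma=1$, $\mu$ is uniform on $[0,1]^2$, and the two single-view extractors are zero. The fused feature is then $z=\lambda_3\mathcal F_{\{1,2\}}(\mathbf x)$.

*Proof of Proposition 1.* Let $\mathcal F_{\{1,2\}}$ range over the functions $2\cdot\mathbf 1_A-1$ with $A$ finite. Set $\mathbf h=z$ and $\mathbf y=\operatorname{softmax}(z,-z)$. In (1), let $S$ be the Gaussian kernel of the hidden features, $H_{1,2}=1-\langle\mathbf y,\mathbf y'\rangle$ and $H_l=y_ly_l'$. Assumption 1 holds with $M=1$. All entries of $\mathbf K,\mathbf Y,\mathbf D$ exceed a positive absolute constant, so Assumption 2 holds with an absolute $M$.

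Every model is constant $\mu$-almost everywhere. Hence $R(g)=1$ under (1), and $R(g)=2+\|\mathbf y\|^2\ge5/2$ under (3). The baselines have $\mathbf y=(\frac12,\frac12)$, so their risk on every sample is $1$ under (1) and $5/2$ under (3). No model has smaller $R$ than the baselines, and it remains to show $\epsilon\ge\kappa$.

The instances are almost surely distinct. Let $A$ consist of half of them, and take $\lambda_3=1$. The two halves receive assignments $(q,1-q)$ and $(1-q,q)$, where $q=1/(1+e^{-2})$, and the kernel value between them is $e^{-2}$. The average of $\langle\mathbf y_i,\mathbf y_j\rangle$ over all ordered pairs is $1/2$, and each diagonal term is at least $1/2$. So the second term of either criterion is at most its baseline value $1/2$.

Under (1), the first term falls below its baseline value $1/2$ by

$$
\tfrac12(1-e^{-2})\big(1-2q(1-q)\big)>0 .
$$

Under (3), $d(\mathbf D)\le1$, and $d(\mathbf Y)$ is the cosine between $q\phi(1)+(1-q)\phi(-1)$ and $(1-q)\phi(1)+q\phi(-1)$. These vectors are not parallel, so $d(\mathbf Y)$ falls below its baseline value $1$ by a positive constant. Take $\kappa$ to be the smaller of the two gains. ∎

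*Proof of Proposition 2.* Fix a set $A$ with $(1-\mu(A))^n=5/6$, and let $\mathcal F_{\{1,2\}}=\mathbf 1_A$. Put $\eta=1/(16n^2)$ and choose $t$ with $e^{-t^2/2}=\eta$. Define

$$
(\mathbf h,\mathbf y)=\begin{cases}\big(0,(\eta,1-\eta)\big),&z<1,\\ \big(t,(1-\eta,\eta)\big),&z=1.\end{cases}
$$

There are only two distinct models: the constant one, which is both baselines, and the one with $\lambda_3=1$. We analyze the latter, writing $r$ for the fraction of the sample in $A$. The constant model behaves as in the case $r=0$.

We first bound the summands. For $\mathbf Y$, every product $\mathbf K_{ij}\mathbf Y_{i1}\mathbf Y_{j2}$ is at most $\eta$, while the vectors (5) satisfy

$$
\|m_1\|\|m_2\|\ge\langle m_1,m_2\rangle\ge\eta(1-\eta)\big(r^2+(1-r)^2\big)\ge\eta/4 .
$$

For $\mathbf D$, the entries lie in $[e^{-2},1]$, and the same estimate gives $\|m_1\|\|m_2\|\ge e^{-4}/2$. So the summands are at most $4+2e^4$.

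The baseline loss is the constant $2+\eta^2+(1-\eta)^2\le3$. Thus $\epsilon\le3$ always, and $\epsilon=0$ when $r=0$, which has probability $5/6$. It follows that

$$
\min\{\mathcal L^{<p},\mathcal L^p\}-\mathcal L=\mathbb E\epsilon\le\tfrac12 .
$$

Now suppose $0<r<1$. For $\mathbf Y$, both $\|m_1\|\ge r(1-\eta)$ and $\|m_2\|\ge(1-r)(1-\eta)$ are at least $1/(2n)$, while $\langle m_1,m_2\rangle\le\eta$. Hence $d(\mathbf Y)\le4n^2\eta=1/4$. The other two terms of (3) do not exceed their baseline values, so $\epsilon\ge3/4$, which gives the claimed inequality. Since $\mu(A)\le1/6$, this event has probability $1/6-\mu(A)^n\ge5/36>1/8$. ∎
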